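# Optimal similarity quantification for fine grid abstractions of linear Gaussian systems: An integer hull approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling compensators certify $(\epsilon,\delta)$-stochastic simulation relations between a linear stochastic system and its grid abstraction by treating the rounding error as a worst-case disturbance. We determine how far such certificates can be improved if the abstraction is kept and all relations and couplings are allowed. We consider observable systems with non-degenerate Gaussian noise, a cubic grid of size $h$ on the whole state space, equal inputs, and $\epsilon=Eh$ with $h\to0$. The limit of the optimal $\delta/h$ is given exactly by an invariance condition involving the mean of a randomly shifted integer hull. For $E$ strictly between two thresholds $E_1\le E_0$, the optimal $\delta$ is $\exp(-\Theta(h^{-2}))$, whereas the compensator needs at least order $h$. We identify the constant in the exponent for all but countably many $E$. For full-state outputs in dimension $n$, we prove that $E_0=O(E_1^n)$ and that the power $n$ is attained. In a planar car parking benchmark, an explicit coupling lowers $\delta$ from $0.016$ to $0.0024$ with the same grid and the same $\epsilon$.

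## 1 Introduction

Controllers for safety-critical stochastic systems are often synthesized on a grid abstraction and then refined to the original model. An $(\epsilon,\delta)$-stochastic simulation relation makes this step rigorous (Haesaert et al. 2017). It keeps the two outputs within distance $\epsilon$, except for a failure probability $\delta$ per time step. Both quantities reduce the satisfaction probability that can be guaranteed for a temporal logic specification (Haesaert & Soudjani 2021), so it matters how small they can be.

Early methods place the abstraction error in the probabilities (Soudjani et al. 2015) or in the outputs (Haesaert & Soudjani 2021). The coupling compensator of van Huijgevoort & Haesaert (2022) contains both as special cases. It uses a shift between the two noise signals as a control input and the rounding error as a bounded disturbance, so that every controlled-invariant set yields a pair $(\epsilon,\delta)$. The method has been extended to multi-layered relations (van Huijgevoort & Haesaert 2021) and to nonlinear systems (van Huijgevoort, Weiland & Haesaert 2023), and it underlies the tool SySCoRe (van Huijgevoort, Schön, Soudjani & Haesaert 2023). These works give sufficient conditions and keep the worst-case treatment of rounding.

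Other recent work studies optimality in a different sense. Gracia & Lahijanian (2026) give conditions under which uncertain Markov abstractions become exact under refinement. Delimpaltadakis & Gleizer (2025) bound the size of abstractions by information-theoretic arguments. To our knowledge, the best pairs $(\epsilon,\delta)$ for the standard grid abstraction have not been determined.

This work determines them in the fine-grid limit, for observable linear systems with non-degenerate Gaussian noise, equal inputs and an untruncated grid. The main observation is that a coupling can change the shape of the rounding cell, depending on the current state deviation, without changing the abstract model. This leads to a set operator, the mean integer hull (Section 3). In Section 4 we prove matching upper and lower bounds on $\delta$ and identify the range of $\epsilon$ in which the compensator is exponentially conservative. In Section 5 we find the order of its largest possible loss in $\epsilon$ for full-state outputs, and a trade-off for saddle-type systems that it cannot certify. Finally, we revisit the car parking studies of van Huijgevoort & Haesaert (2022) (Section 6).

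## 2 Preliminaries

Norms are Euclidean unless indicated. The closed unit ball is $\mathbb B$, and its volume in $\mathbb R^k$ is $V_k$, with $V_0=1$. The unit cell is $\mathscr Q=[-\frac12,\frac12]^n$. We write $\sigma_S(\theta)=\sup_{s\in S}\theta^Ts$ for the support function and $S\ominus T=\{z\mid z+T\subseteq S\}$ for the Pontryagin difference. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,c_1,\dots$ are positive and independent of $h$, and may change between formulas.

**Model.** Consider
$$M:\quad x^+=Ax+Bu+B_ww,\qquad y=Cx,$$
with $x\in\mathbb R^n$ and i.i.d. noise $w\sim\mathcal N(0,I_n)$. Throughout, **$B_w$ is invertible and $(A,C)$ is observable**. We put $\Sigma=B_wB_w^T$ and denote the density of $\mathcal N(0,\Sigma)$ by $\rho$.

Observability is used as follows. Let $S=-S$ be nonempty with $\|Cs\|\le E$ on $S$. Then
$$\sigma_S(A^T\theta)\le\sigma_S(\theta)+p\|\theta\|\ \ \forall\theta\quad\Longrightarrow\quad S\subseteq c\,(E+p)\mathbb B,\tag{1}$$
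because the hypothesis bounds $\sigma_S$ on the rows of $C,CA,\dots,CA^{n-1}$.

**Grid abstraction.** Let $\Pi_h$ round to the nearest point of $h\mathbb Z^n$. The abstract model is
$$\hat M_h:\quad \hat x^+=\Pi_h(A\hat x+B\hat u+B_w\hat w),\qquad \hat y=C\hat x,$$
with $\hat w\sim\mathcal N(0,I_n)$ and interface $u=\hat u$. This is the abstraction of van Huijgevoort & Haesaert (2022) before it is restricted to a bounded region with a sink state. That restriction does not enter their error dynamics, and we do not model it.

**Couplings.** We use two standard facts (den Hollander 2012). Two random variables can be coupled to differ with probability equal to their total variation distance. Two couplings with a common marginal can be glued along that marginal.

## 3 Optimal similarity: Problem statement and approach

**Problem statement.** We use the following special case of the relation of Haesaert et al. (2017).

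**Definition 1 (Simulation relation).** We write $\hat M_h\preceq_\epsilon^\delta M$ if there are a Borel relation $\mathscr R\subseteq h\mathbb Z^n\times\mathbb R^n$ and a coupling of $(\hat w,w)$, depending measurably on $(\hat u,\hat x,x)$, such that

1. $(0,0)\in\mathscr R$;
2. $\|Cx-C\hat x\|\le\epsilon$ on $\mathscr R$;
3. for all $(\hat x,x)\in\mathscr R$ and all $\hat u$, we have $(\hat x^+,x^+)\in\mathscr R$ with probability at least $1-\delta$.

The initial pair is fixed only for convenience. Our lower bounds hold for every nonempty relation. The relations that we construct relate every $x_0$ to some grid point, though not always to the nearest one.

**Problem 2.** For $E>0$, determine the behavior as $h\to0$ of
$$\delta_h(E):=\inf\{\delta\mid\hat M_h\preceq_{Eh}^{\delta}M\}.$$

We measure the state deviation in grid units, $s=(x-\hat x)/h$. With $m=A\hat x+B\hat u$, it satisfies
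$$s^+=As+\xi,\qquad \xi=\frac{m+B_ww-\Pi_h(m+B_w\hat w)}{h}.\tag{2}$$
A compact convex set $S$ is *covering* if $S+\mathbb Z^n=\mathbb R^n$. It is *$E$-admissible* if, in addition, $S=-S$ and $\|Cs\|\le E$ on $S$.

**The compensator bound.** The compensator enforces $w-\hat w=\gamma$ for a chosen $\gamma$ with $\|\gamma\|\le hr$. It certifies $\epsilon=Eh$ and
$$\delta=1-2\Phi(-hr/2)=hr/\sqrt{2\pi}+O(h^3)$$
whenever an $E$-admissible set satisfies
$$AS\subseteq(S\ominus\mathscr Q)+rB_w\mathbb B.\tag{3}$$
Let $r_{\rm cc}(E)$ be the infimum of such $r$, with $\inf\emptyset=\infty$. Condition (3) implies
$$\sigma_S(A^T\theta)+\sigma_{\mathscr Q}(\theta)\le\sigma_S(\theta)+r\|B_w^T\theta\|.\tag{4}$$
Any other controlled-invariant set can be replaced by the closed convex hull of $S\cup-S$, which is bounded by (1). Thus $r_{\rm cc}$ is the best value that the compensator can give, even with non-ellipsoidal sets and nonlinear choices of $\gamma$.

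For a unit vector $v$, summing (4) along $\theta_k=(A^T)^kC^Tv$ gives
$$\sum_{k<N}\sigma_{\mathscr Q}(\theta_k)\le E+r\sum_{k<N}\|B_w^T\theta_k\|.\tag{5}$$
Hence $r_{\rm cc}(E)>0$ whenever $E$ is below
$$E_0:=\sup_{\|v\|=1}\ \sum_{k\ge0}\sigma_{\mathscr Q}(\theta_k).$$
For $E\ge E_0$, the closure of $\sum_kA^k\mathscr Q$ satisfies (3) with $r=0$. The coupling $w=\hat w$ then gives $\delta=0$.

**An integer hull approach.** Under every coupling, $\xi$ is nearly uniform modulo $\mathbb Z^n$. It need not lie in a translate of $\mathscr Q$.

**Definition 3 (Rounding law).** A rounding law in $S$ is a probability measure on $S$ that is uniform modulo $\mathbb Z^n$. Equivalently, it has a density $f$ that vanishes outside $S$ and satisfies $\sum_{k\in\mathbb Z^n}f(s+k)=1$ almost everywhere.

This is the Nyquist condition of dithered quantization (Zamir 2014, Ling & Li 2023). Such laws are also used for unbiased lattice rounding (Letwin et al. 2026). Put $\ell(\lambda)=\int_{\mathscr Q}e^{\lambda^Tb}\,db$.

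**Definition 4 (Mean and tilted integer hulls).** Let $S$ be covering. Its mean integer hull $Z(S)$ is the set of means of rounding laws in $S$. For $K>0$, its tilted hull $Z_K(S)$ is the set of $z$ with the following property: for each $\lambda$ with $\|B_w^T\lambda\|\le K$, some rounding law $\mu$ in $S$ satisfies
$$\int e^{\lambda^T(s-z)}\mu(ds)=\ell(\lambda).$$

Both hulls can be expressed through
$$g_S(\theta,b):=\max\{\theta^Ts\mid s\in S\cap(b+\mathbb Z^n)\}.$$

**Lemma 5.** *Let $S\subseteq R\mathbb B$ be covering.*

*(a) The sets $Z(S)$ and $Z_K(S)$ are compact and convex, and $\sigma_{Z(S)}(\theta)=\int_{\mathscr Q}g_S(\theta,b)\,db$. Moreover, $z\in Z_K(S)$ if and only if, for all $\lambda$ with $\|B_w^T\lambda\|\le K$,*
$$\log\int_{\mathscr Q}e^{-g_S(-\lambda,b)}db\ \le\ \lambda^Tz+\log\ell(\lambda)\ \le\ \log\int_{\mathscr Q}e^{g_S(\lambda,b)}db.\tag{6}$$

*(b) With $\eta_0=1/(2V_{n-1}R^{n-1})$, we have*
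$$S\ominus\mathscr Q\subseteq Z_K(S)\subseteq Z(S)\subseteq S\ominus\eta_0\mathbb B.$$

*(c) $S\ominus T\subseteq Z(S)$ for every covering set $T=-T$.*

The proof is in Appendix A. By (a), $Z(S)$ is the Minkowski average of the convex hulls of $S\cap(b+\mathbb Z^n)$. These are translation-only versions of the randomized integer convex hull of Bárány & Matoušek (2005); see also Ngoc & Reitzner (2020).

## 4 Optimal deviation bounds for fine grids

For a compact set $T$ and $\xi$ as in (2), define
$$d_h(T):=\sup_{m\in\mathbb R^n}\ \min_{\text{couplings}}\ \mathbb P(\xi\notin T).$$
If $S$ is $E$-admissible, the relation $x-\hat x\in hS$ gives
$$\delta_h(E)\le\sup_{s\in S}d_h(S-As).\tag{7}$$
The measurability of the coupling in (7) is checked in Appendix D.

**Deviations of order $h$.** Only the mean of a rounding law has a first-order cost.

**Lemma 6.** *Let $T\subseteq R\mathbb B$ be covering, $z\in Z(T)$ and $h\le1$. Then*
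$$d_h(T)\le h\|B_w^{-1}z\|/\sqrt{2\pi}+ch^2,$$
*where $c$ depends only on $R$ and $B_w$.*

The proof is in Appendix B. The lemma suggests replacing (3) by
$$AS\subseteq Z(S)+rB_w\mathbb B.\tag{8}$$
Let $r^*(E)$ be the infimum of the $r\geq 0$ for which (8) has an $E$-admissible solution. No relation and no coupling does better than this condition.

**Theorem 7.** *For every $E>0$,*
$$\lim_{h\to0}\frac{\delta_h(E)}{h}=\frac{r^*(E)}{\sqrt{2\pi}}\in[0,\infty].$$
*If $r^*(E)$ is finite, the infimum that defines it is attained.*

**Exponentially small deviations.** If $r^*(E)=0$, the size of $\delta_h(E)$ is decided in the tails of the noise. At distance of order $1/h$ from its mean, a Gaussian density is locally exponential on the scale of the grid. There, a rounding law has to match a Laplace transform of the cell instead of its mean.

**Lemma 8.** *Let $T$ be covering and $0\in Z_K(T)$. Then, for every $\eta>0$,*
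$$\limsup_{h\to0}\ h^2\log d_h(T+\eta\mathbb B)\le-K^2/2.$$

The proof is in Appendix C. Define
$$K^*(E):=\sup\{K>0\mid AS\subseteq Z_K(S)\text{ for some $E$-admissible }S\},$$
with $\sup\emptyset=0$. This function is nondecreasing, and $K^*(E^-)$ denotes its left limit.

**Theorem 9.** *For every $E>0$,*
$$\tfrac12K^*(E^-)^2\le\liminf_{h\to0}h^2\log\frac1{\delta_h(E)}\le\limsup_{h\to0}h^2\log\frac1{\delta_h(E)}\le\tfrac12K^*(E)^2.$$
*In particular, the limit exists and equals $\frac12K^*(E)^2$ for all but countably many $E$.*

Both theorems are proved in Appendix D. The lower bounds on $\delta_h$ start from the convex hull of the deviations that an arbitrary relation allows. They compare the two successor laws on smoothed half-spaces, placed at the mean for Theorem 7 and in the tail for Theorem 9.

**Comparison to available methods.** Define
$$E_1:=\inf\{E\mid AS\subseteq Z(S)\text{ for some $E$-admissible }S\}.$$
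By Lemma 5(b), $E_1\le E_0$. These thresholds separate three regimes.

**Corollary 10.**

1. *If $E<E_1$, then $\delta_h(E)/h$ has a limit in $(0,\infty]$.*
2. *If $E_1<E<E_0$, then $e^{-c_1/h^2}\le\delta_h(E)\le e^{-c_2/h^2}$ for all small $h$. In this range every compensator certificate has $\delta\ge c_3h$ for small $h$.*
3. *If $E\ge E_0$, then $\delta_h(E)=0$ for all $h$.*

The proof is in Appendix E. On fine grids, the known worst-case value $E_0$ is therefore optimal if $\delta$ must be exactly zero. Once an exponentially small $\delta$ is accepted, the threshold drops to $E_1$.

**Computation of deviation bounds.** Part of the gain is available with existing software. In the matrix inequalities of van Huijgevoort & Haesaert (2022), replace the vertices of the cell $h\mathscr Q$ by those of $hT$, for any covering polytope $T=-T$. By Lemma 5(c), every solution satisfies (8). By Lemma 6, it certifies the *unchanged* abstraction at an additional cost of $O(h^2)$ in $\delta$.

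## 5 The gap to the coupling compensator

The largest gains come from long, thin cells aligned with directions that the dynamics contract. A subspace $L$ with orthogonal projection $P_L$ has *type* $\omega>0$ if
$$\|P_Lk\|\ge c\|k\|^{-\omega}\quad\text{for all }k\in\mathbb Z^n\setminus\{0\}.$$
The following is a standard consequence of the flatness theorem.

**Lemma 11.** *If $L$ has type $\omega$, there is a constant $c_L$ such that $T_t=c_Lt^{-\omega}(L\cap\mathbb B)+t\mathbb B$ is covering for all $t>0$.*

**Largest possible loss.** We first compare the two methods over all systems of a given dimension.

**Theorem 12.** *Let $C=I_n$ and $\Lambda=\sqrt n\,V_{n-1}E^{n-1}$. For every $A$ and $E$, we have $r_{\rm cc}(\Lambda E)\le\Lambda r^*(E)$. Moreover,*
$$E_0\le\sqrt n\,V_{n-1}\,E_1^{\,n}.$$
*Conversely, for every $n$ there are $c_n>0$ and a family of symmetric stable matrices $A$ along which $E_0\to\infty$ and $E_0\ge c_nE_1^{\,n}$.*

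For $n=1$ we have $\Lambda=1$, so $r_{\rm cc}=r^*$ and the compensator is asymptotically optimal. For each $n\ge2$, the value of $\epsilon/h$ needed for $\delta=o(h)$ can be as small as order $E_0^{1/n}$, and no smaller.

**Saddle-type systems.** For an unstable system, the probability deviation of the compensator has a floor that no increase of $\epsilon$ removes. The optimal first-order coefficient can still tend to zero.

**Theorem 13.** *Let $A$ have $n_s\ge1$ eigenvalues strictly inside and $n_u=n-n_s\ge1$ strictly outside the unit circle. Then $r_{\rm cc}(E)\ge1/(2\|B_w\|)$ for all $E$. If the stable subspace has type $\omega$, then for all large $E$,*
$$c_1E^{-n_s/n_u}\le r^*(E)\le c_2E^{-1/\omega}.$$
*For almost every stable subspace, $r^*(E)=E^{-n_s/n_u+o(1)}$ as $E\to\infty$.*

The three results of this section are proved in Appendix F.

## 6 Case studies

We consider the car parking models of van Huijgevoort & Haesaert (2022), for which $A=0.9I_n$ and $B_w=C=I_n$. The matrix $B$ plays no role.

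**Car parking in 1D and 2D.** In one dimension, $Z(S)=S\ominus\mathscr Q$, so $r^*(E)=\frac12-\frac E{10}$ for $\frac12\le E\le5$. With $h=0.1$, the first-order formula of Theorem 7 gives the pairs $(0.05,0.018)$, $(0.2,0.012)$ and $(0.5,0)$. These are the three pairs reported for the compensator.

In two dimensions the compensator is no longer optimal, and the gain can be quantified without a limit.

**Proposition 14.** *For $n=2$, we have $E_0=5\sqrt2\approx7.071$ and $5\le E_1\le\frac12\sqrt{101}<5.025$. Moreover,*
$$\delta_h\big(\tfrac12\sqrt{101}\big)\le0.06\,h^2\qquad\text{for all }h\le1.$$
*The relation that achieves this contains $(\Pi_h(x_0),x_0)$ for every $x_0$.*

The relation is an octagon. The coupling passes a state-dependent fraction of the rounding error of one coordinate to the other, as in error diffusion (Floyd & Steinberg 1976). Table 1 compares the results on the original grid. Its middle row cannot be improved within the compensator method: at $\epsilon=1.005$, inequality (4) with $\theta=(1,1)^T/\sqrt2$ forces $r>0.2046$, and hence $\delta>0.0163$.

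| Method | $\epsilon$ | $\delta$ |
|---|---|---|
| Compensator, as reported | 1.414 | 0 |
| Compensator, as reported | 1.005 | 0.016 |
| Proposition 14 | 1.005 | 0.0024 |

*Table 1. Deviation bounds for the 2D car parking model with $h=0.2$.*

**Car parking in high dimension.** The ratio of the two thresholds has an explicit limit.

**Proposition 15.** *Let $A=aI_n$ with fixed $0<a<1$, and let $C=I_n$. Then*
$$\frac{E_0}{\sqrt n}=\frac1{2(1-a)},\qquad\lim_{n\to\infty}\frac{E_1}{\sqrt n}=\max\Big\{\frac12,\ \frac1{\sqrt{12(1-a^2)}}\Big\}.$$

For $a=0.9$, the two values are $5$ and approximately $0.662$. Both propositions are proved in Appendix G.

## 7 Conclusion and discussion

For observable linear systems with non-degenerate Gaussian noise, we have characterized the best simulation relations with a fine cubic grid abstraction. Controlled invariance with a bounded noise shift is the correct first-order description, once the Pontryagin difference is replaced by the mean integer hull. In one dimension this changes nothing. In higher dimensions it can reduce $\delta$ from order $h$ to $\exp(-\Theta(h^{-2}))$.

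The limit $h\to0$ is taken with the system and $E$ fixed, and we claim no uniformity in $E$ or $n$. The lower bounds concern the untruncated grid and the interface $u=\hat u$. Degenerate noise, reduced-order models and efficient algorithms for the exact solution of (8) are not treated here.

## A Proof of Lemma 5

(a) The rounding laws in $S$ form a convex, weakly compact set, so $Z(S)$ is convex and compact. Every such law is obtained by drawing $b$ uniformly from $\mathscr Q$ and then choosing, possibly at random, a point of the finite set $S\cap(b+\mathbb Z^n)$. Choosing the lexicographically first maximizer of $\theta^Ts$ gives the formula for $\sigma_{Z(S)}$.

In the same way, $\int e^{\lambda^Ts}\mu(ds)$ has minimum $\int e^{-g_S(-\lambda,b)}db$ and maximum $\int e^{g_S(\lambda,b)}db$. Mixtures attain all values in between, which proves (6). Since (6) is linear in $z$, the set $Z_K(S)$ is closed and convex. It is bounded by (b).

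(b) If $z+\mathscr Q\subseteq S$, the uniform law on $z+\mathscr Q$ shows that $z\in Z_K(S)$. As $\lambda\to0$,
$$\log\int_{\mathscr Q} e^{\pm g_S(\pm\lambda,b)}db=\pm\sigma_{Z(S)}(\pm\lambda)+O(\|\lambda\|^2),\qquad\log\ell(\lambda)=O(\|\lambda\|^2).\tag{9}$$
Hence (6) implies $z\in Z(S)$.

Finally, a rounding law has density at most one. For a unit vector $\theta$, the nonnegative variable $\sigma_S(\theta)-\theta^Ts$ therefore has density at most $V_{n-1}R^{n-1}$. Its mean is then at least $\eta_0$.

(c) The set $Z(T)$ is nonempty, convex and symmetric, so it contains $0$. Translates of rounding laws are rounding laws. Thus $z+T\subseteq S$ implies $z\in Z(S)$. ∎

## B Proof of Lemma 6

Let $f$ be the density of a rounding law in $T$ with mean $z$. Draw $X'\sim\mathcal N(m+hz,\Sigma)$. Given $X'$, choose $J=j\in h\mathbb Z^n$ with probability $f((X'-j)/h)$. These probabilities sum to one, and $X'-J\in hT$ almost surely.

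Write $\hat X=\Pi_h(m+B_w\hat w)$. Then
$$\mathbb P(J=j)=h^n\!\int\rho\big(j-m+h(s-z)\big)f(s)\,ds,\qquad\mathbb P(\hat X=j)=h^n\!\int_{\mathscr Q}\rho(j-m+hb)\,db.$$
Expand $\rho$ around $j-m$. The constant terms agree and both linear terms vanish. The two probabilities therefore differ by at most
$$ch^{n+2}\sup_{\|y\|\le2R+\sqrt n}\|\nabla^2\rho(j-m+y)\|.$$
By Gaussian decay, the sum over $j$ is $O(h^2)$, uniformly in $m$. So $J$ can be coupled to equal $\hat X$ except with probability $O(h^2)$.

As in the coupling compensator, $X'$ can be coupled to equal $m+B_ww$ except with probability
$$1-2\Phi(-h\|B_w^{-1}z\|/2)\le h\|B_w^{-1}z\|/\sqrt{2\pi}.$$
Gluing the three couplings proves the lemma. ∎

## C Proof of Lemma 8

Let $\mathsf G=\mathcal N(0,I_n)$. We use two classical results.

- *Gaussian isoperimetry* (Borell 1975). If $F$ is closed and $\mathsf G(F)=\Phi(q)$, then $\mathsf G(F+d\,\mathbb B)\ge\Phi(q+d)$ for $d\geq0$.
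- *Strassen's theorem* (Strassen 1965). If a probability measure $\nu$ satisfies $\nu(F)\le\mathsf G(F+d\,\mathbb B)+p$ for all closed $F$, then $w'\sim\nu$ and $w\sim\mathsf G$ can be coupled with $\mathbb P(\|w-w'\|>d)\le p$.

Fix $0<K'<K$. Choose $\alpha>0$ with $8(n+1)\alpha K\le\frac12$ and $8(n+1)\alpha\|B_w\|\le\eta$. All estimates below are uniform in $m$.

**A Lipschitz family of rounding laws.** Consider the inequality
$$\Big|\frac1{\ell(\lambda)}\int e^{-\lambda^Ts}f(s)\,ds-1\Big|\le\alpha\|B_w^T\lambda\|.\tag{10}$$
Every point of the ellipsoid $\|B_w^T\lambda\|\le K$ has a neighborhood on which (10) holds with a single rounding density $f$ in $T$. At $\lambda\neq0$, this follows from $0\in Z_K(T)$, the evenness of $\ell$, and continuity. At $\lambda=0$, take a law with mean zero, which exists by Lemma 5(b) and makes the left side $O(\|\lambda\|^2)$.

Take a finite subcover with densities $f_i$ and a subordinate Lipschitz partition of unity $\chi_i$. Then $f_\lambda=\sum_i\chi_i(\lambda)f_i$ is a rounding density that satisfies (10) at $\lambda$. Outside the ellipsoid, set $f_\lambda=f_1$.

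**An approximate coupling.** Let $\hat X=\Pi_h(m+B_w\hat w)$ and $p_j=\mathbb P(\hat X=j)$. Put
$$\lambda_j=h\Sigma^{-1}(j-m),\qquad q_j=h^n\int\rho(j-m+hs)f_{\lambda_j}(s)\,ds.$$
Given $\hat X=j$, draw $s\in T$ with density $h^n\rho(j-m+hs)f_{\lambda_j}(s)/q_j$. Then $X'=\hat X+hs$ has density
$$\rho(x-m)\sum_j\frac{p_j}{q_j}\,f_{\lambda_j}\Big(\frac{x-j}h\Big).\tag{11}$$

Write $x=m+B_wv$ and suppose that $\|v\|\le K'/h$. Every $j$ that contributes to (11) has $\|j-x\|=O(h)$. Hence $\lambda_j=\lambda+O(h^2)$, where $\lambda=h\Sigma^{-1}(x-m)$ and $\|B_w^T\lambda\|=h\|v\|$. For small $h$, all these $\lambda_j$ lie in the ellipsoid.

For bounded $s$,
$$\rho(j-m+hs)=\rho(j-m)\,e^{-\lambda_j^Ts}\,(1+O(h^2)).$$
Together with (10) and $\alpha K\le\frac12$, this gives $|p_j/q_j-1|\le2\alpha h\|v\|+O(h^2)$. The Lipschitz property and Definition 3 give $\sum_jf_{\lambda_j}((x-j)/h)=1+O(h^2)$.

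Therefore, for small $h$, the law $\nu$ of $w'=B_w^{-1}(X'-m)$ satisfies
$$\Big|\frac{d\nu}{d\mathsf G}(v)-1\Big|\le2\alpha h(1+\|v\|)\qquad\text{for almost all }\|v\|\le K'/h.\tag{12}$$
Let $\tau$ be the larger of the masses of $\nu$ and $\mathsf G$ outside this ball. Since $\|w'-\hat w\|=O(h)$, we have $h^2\log\tau\to-K'^2/2$.

**Correction of the marginal.** Let $F$ be closed with $\mathsf G(F)=\Phi(q)$, where $q\in[-\infty,\infty]$. Let $F'$ be the one of $F$ and its complement that has measure $\Phi(-|q|)$.

This measure is at most $2\varphi(q)$. By rearrangement, the positive and negative parts of each coordinate have integral at most $\varphi(q)$ over $F'$. Thus
$$\int_{F'}(1+\|v\|)\,d\mathsf G\le2(n+1)\varphi(q).$$
Put $d=8(n+1)\alpha h$. Since $|\nu(F)-\mathsf G(F)|=|\nu(F')-\mathsf G(F')|$, inequality (12) yields
$$\nu(F)\le\Phi(q)+\tfrac12d\,\varphi(q)+\tau.$$

If $|q|\le K'/h$, then $|q|d\le\frac12$. For small $h$ it follows that
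$$\Phi(q+d)-\Phi(q)\ge d\,\varphi(q)\,e^{-|q|d-d^2/2}\ge\tfrac12d\,\varphi(q).$$
Otherwise, $\varphi(q)\le\varphi(K'/h)$. In both cases, isoperimetry gives
$$\nu(F)\le\mathsf G(F+d\,\mathbb B)+\tau+d\,\varphi(K'/h).$$

By Strassen's theorem and gluing, there is a $w\sim\mathsf G$ with $\|w-w'\|\le d$, except with probability at most $\tau+d\,\varphi(K'/h)$. On this event,
$$\xi=s+B_w(w-w')/h\in T+\eta\mathbb B.$$
Letting $K'\uparrow K$ completes the proof. ∎

## D Proof of Theorems 7 and 9

**Measurability in (7).** Let $\delta$ be the right side of (7). Consider the triples $(m,s,\pi)$ in which $\pi$ couples the two successor laws and gives mass at least $1-\delta$ to the closed set $\{x-\hat x\in hS\}$. The successor laws are weakly continuous in $(m,s)$, so these triples form a closed set with nonempty compact sections. Such a set has a Borel selection (Kechris 1995, Theorem 18.18). Drawing $\hat w$ from its conditional law given $\hat x^+$ turns $\pi$ into a coupling of the disturbances.

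**Upper bounds on $\delta_h$.** Suppose that an $E$-admissible $S$ satisfies (8). For each $s\in S$, the set $Z(S-As)=Z(S)-As$ contains a point of $rB_w\mathbb B$. By Lemma 6 and (7),
$$\delta_h(E)\le hr/\sqrt{2\pi}+O(h^2).$$

Next, let $S$ be $E'$-admissible with $AS\subseteq Z_K(S)$, where $E=(1+t)E'$ and $t>0$. The set $S'=(1+t)S$ is $E$-admissible. For $s'=(1+t)s$ and $z=As$, Lemma 5(b) gives $\eta_0\mathbb B\subseteq S-z$, and so
$$S'-As'=(1+t)(S-z)\supseteq(S-z)+t\eta_0\mathbb B.\tag{13}$$
Take a finite $\frac12t\eta_0$-net $\{z_i\}\subseteq Z_K(S)$ of $Z_K(S)$. Every set (13) contains one of the sets $(S-z_i)+\frac12t\eta_0\mathbb B$, and $0\in Z_K(S-z_i)$. By Lemma 8 and (7),
$$\liminf_{h\to0} h^2\log(1/\delta_h(E))\ge K^2/2.$$
This proves the first inequality of Theorem 9.

**A limit set for arbitrary relations.** For the lower bounds, consider $(Eh,\delta)$-relations along a sequence $h\to0$, with $\delta=O(h)$. Let $D_h$ be the set of deviations $(x-\hat x)/h$ of related pairs. Let $S_h$ be the closed convex hull of $D_h\cup-D_h$.

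Fix a related pair with deviation $s$, an input and the corresponding coupling, and put $z=As$. Then $s^+\in S_h$ with probability at least $1-\delta$. Let $b,\hat b\in\mathscr Q$ be the residues modulo $\mathbb Z^n$ of $x^+/h$ and $(m+B_w\hat w)/h$. Note that $s^+\in b+\mathbb Z^n$.

Fix $\theta$ with $\|B_w^T\theta\|=1$, and let $\zeta$ be an independent centered normal variable with variance $h$. The variables
$$Y=\theta^TB_ww+\zeta,\qquad\hat Y=\theta^TB_w\hat w+\zeta$$
both have tail function $\Psi(t)=\Phi(-t/\sqrt{1+h})$. By (2),
$$\hat Y-h\theta^T\hat b=Y-h\theta^T(s^+-z).\tag{14}$$

If $\sigma_{S_h}(\theta)$ is finite, (14) implies
$$\tfrac12=\mathbb P(\hat Y\ge0)\ge\Psi\big(h[\sigma_{S_h}(\theta)+\sigma_{\mathscr Q}(\theta)-\theta^Tz]\big)-\delta.$$
Since $\delta=O(h)$, this gives $\theta^Tz\le\sigma_{S_h}(\theta)+c$ for small $h$, uniformly in $\theta$ and $s$. Applying this to $\pm\theta$ and using (1), we see that the sets $S_h$ are uniformly bounded. Along a subsequence they converge in the Hausdorff metric to a compact convex set $S=-S$ with $\|Cs\|\le E$ on $S$.

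**Near-independence of the residues.** Given $Y$, the vector $w$ is Gaussian with covariance at least $\frac h{1+h}I_n$. The Fourier coefficient at $k\in\mathbb Z^n$ of the conditional law of $b$ therefore has modulus at most
$$\exp\Big(-\frac{2\pi^2k^T\Sigma k}{h(1+h)}\Big).$$
So the conditional density of $b$ given $Y$ lies in $[1-\tau_h,1+\tau_h]$, with $\tau_h=O(e^{-c/h})$. The same holds for $\hat b$ given $\hat Y$. This is the usual smoothing argument for lattices (Micciancio & Regev 2007), and it does not depend on the coupling.

Fix $\eta>0$ and put $S^\eta=S+\eta\mathbb B$, so that $S_h\subseteq S^\eta$ eventually. Then $\mathbb P(b\notin S^\eta+\mathbb Z^n)\le\delta\to0$. The closed set $S^\eta+\mathbb Z^n$ thus has full measure, and so equals $\mathbb R^n$.

For each $b$, the finite sets $S^\eta\cap(b+\mathbb Z^n)$ equal $S\cap(b+\mathbb Z^n)$ once $\eta$ is small. Hence $S$ is $E$-admissible, and $g_{S^\eta}\to g_S$ pointwise as $\eta\downarrow0$.

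Write $g=g_{S^\eta}$. With probability at least $1-\delta$, we have $-g(-\theta,b)\le\theta^Ts^+\le g(\theta,b)$. Comparing the probabilities that the two sides of (14) are at least $t$ gives
$$(1-\tau_h)\int_{\mathscr Q}\Psi\big(t+h[g(\theta,b)-\theta^Tz]\big)db\le(1+\tau_h)\int_{\mathscr Q}\Psi(t+h\theta^Tb)\,db+\delta,\tag{15}$$
$$(1-\tau_h)\int_{\mathscr Q}\Psi(t+h\theta^Tb)\,db\le(1+\tau_h)\int_{\mathscr Q}\Psi\big(t-h[g(-\theta,b)+\theta^Tz]\big)db+\delta.\tag{16}$$

**Lower bound in Theorem 7.** Suppose that $r=\sqrt{2\pi}\liminf\delta_h(E)/h$ is finite. Choose the relations so that $\sqrt{2\pi}\,\delta/h\to r$. For bounded $y$,
$$\Psi(hy)=\tfrac12-hy/\sqrt{2\pi}+O(h^2).$$
So (15) with $t=0$ gives
$$\theta^Tz\le\sigma_{Z(S^\eta)}(\theta)+r+o(1),$$
uniformly in $z\in AD_h$. By symmetry of $S^\eta$ and linearity in $z$, this extends to all $z\in AS_h$.

Let $h\to0$ and then $\eta\downarrow0$, using dominated convergence. We obtain $\sigma_{AS}(\theta)\le\sigma_{Z(S)}(\theta)+r\|B_w^T\theta\|$, which is (8). Thus $r\ge r^*(E)$. Together with the upper bound, this proves the limit and shows that $S$ attains $r^*(E)$.

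**Lower bound in Theorem 9.** Suppose that $\limsup h^2\log(1/\delta_h(E))>K^2/2$ with $K>0$. Choose the relations so that $\delta\le\exp(-K_1^2/(2h^2))$ for some $K_1>K$. Fix $0<\kappa\le K$ and put $t=\kappa/h$. The Gaussian tail asymptotics give
$$\delta/\Psi(t)\to0,\qquad\Psi(t+hy)/\Psi(t)\to e^{-\kappa y},$$
the latter uniformly for bounded $y$.

Divide (15) and (16) by $\Psi(t)$ and take logarithms. This yields the two inequalities (6) for $S^\eta$ and $\lambda=-\kappa\theta$, up to an error $o(1)$ that is uniform in $z\in AD_h$. They extend to $AS_h$ by symmetry and linearity.

Letting $h\to0$ and $\eta\downarrow0$ gives $AS\subseteq Z_K(S)$, since $\theta$ and $\kappa$ were arbitrary. Hence $K\le K^*(E)$. ∎

## E Proof of Corollary 10

Item 1 follows from Theorem 7, because $r^*(E)=0$ would be attained and would imply $E\ge E_1$. Item 3 and the statement about the compensator were shown in Section 3. By Theorem 9, it remains to prove that $0<K^*(E^-)$ and $K^*(E)<\infty$ for $E_1<E<E_0$.

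**Positivity.** Choose an $E'$-admissible $S$ with $AS\subseteq Z(S)$, and $t>0$ with $(1+t)E'<E$. Put $S'=(1+t)S$. The inclusion (13) holds here too, and translating rounding laws gives $AS'+t\eta_0\mathbb B\subseteq Z(S')$.

By (9), both inequalities (6) for $S'$ hold at every $z\in AS'$ with margin at least $t\eta_0\|\lambda\|-O(\|\lambda\|^2)$. Hence $AS'\subseteq Z_K(S')$ for some $K>0$.

**Finiteness.** Let $S$ be $E$-admissible with $AS\subseteq Z_K(S)$. Whenever $\kappa>0$ and $\kappa\|B_w^T\theta\|\le K$, the right inequality in (6) gives
$$\sigma_S(A^T\theta)+\kappa^{-1}\log\ell(\kappa\theta)\le\sigma_S(\theta).$$
If $K^*(E)=\infty$, we may sum this as in (5), for any $N$ and $\kappa$. We obtain
$$\sum_{k<N}\kappa^{-1}\log\ell(\kappa\theta_k)\le E.$$
As $\kappa\to\infty$, the terms tend to $\sigma_{\mathscr Q}(\theta_k)$. Hence $E_0\le E$, a contradiction. ∎

## F Proof of Lemma 11 and Theorems 12 and 13

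**Lemma 11.** The flatness theorem (Kannan & Lovász 1988) provides a constant $F_n$ with the following property. If a convex body $T$ satisfies $\sigma_T(k)+\sigma_T(-k)\ge F_n$ for all nonzero integer vectors $k$, then it contains an integer point. The condition is translation invariant, so such a body is covering.

Here $\sigma_{T_t}(k)=c_Lt^{-\omega}\|P_Lk\|+t\|k\|$. If $\|k\|\ge F_n/t$, the second term is at least $F_n$. Otherwise the first term is at least $c_Lc\,F_n^{-\omega}$, which exceeds $F_n$ for large $c_L$. ∎

**Theorem 12.** Let an $E$-admissible $S$ satisfy (8). Then $S\subseteq E\mathbb B$, and Lemma 5(b) applies with $\Lambda\eta_0=\sqrt n/2$. Therefore $\Lambda Z(S)+\mathscr Q\subseteq\Lambda S$. It follows that $\Lambda S$ is $\Lambda E$-admissible and satisfies (3) with $\Lambda r$ in place of $r$. For $r=0$, inequality (5) gives $E_0\le\Lambda E$, and we let $E\downarrow E_1$.

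For the converse, the case $n=1$ follows from $E_1=E_0$. For $n\ge2$, let $\theta$ be the unit vector along $(1,2^{1/n},\dots,2^{(n-1)/n})$. These entries form a basis of a real number field of degree $n$, so they are badly approximable (Cassels 1957, Chapter V). That is,
$$\operatorname{dist}(k,\mathbb R\theta)\ge c\|k\|^{-1/(n-1)}\quad\text{for all }k\in\mathbb Z^n\setminus\{0\}.$$
Hence $L=\theta^\perp$ has type $\omega=1/(n-1)$.

Take $A=a\theta\theta^T$ with $0<a<1$. Then $E_0\ge\sum_ka^k\sigma_{\mathscr Q}(\theta)\ge1/(2(1-a))$. The set
$$S=c_Lt^{-\omega}(L\cap\mathbb B)+\frac t{1-a}\mathbb B$$
satisfies $AS+T_t\subseteq S$, so $AS\subseteq Z(S)$ by Lemmas 11 and 5(c). The choice $t=(1-a)^{(n-1)/n}$ gives $E_1\le(c_L+1)(1-a)^{-1/n}$. Now let $a\uparrow1$. ∎

**Theorem 13.** *The compensator.* By instability and observability, $\sum_k\|B_w^T\theta_k\|$ diverges for some $v$. Also, $\sigma_{\mathscr Q}(\theta)\ge\|B_w^T\theta\|/(2\|B_w\|)$. So (5) forces $r\ge1/(2\|B_w\|)$.

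*Upper bound.* Let $L$ be the stable subspace, and let $\Omega$ be the closure of $\sum_{k\ge0}A^k(L\cap\mathbb B)$. This set is compact and satisfies $A\Omega+(L\cap\mathbb B)\subseteq\Omega$. For $0<t\le1$, put
$$S=c_Lt^{-\omega}\Omega+t\mathbb B.$$
Then $c_Lt^{-\omega}A\Omega\subseteq S\ominus T_t\subseteq Z(S)$. So $S$ is $ct^{-\omega}$-admissible and satisfies (8) with $r=t\|B_w^{-1}A\|$. Take $t=(c/E)^{1/\omega}$.

*Lower bound.* Let an $E$-admissible $S$ satisfy (8). We may assume $r\le E$. Since $AS\subseteq S+rB_w\mathbb B$, implication (1) gives $S\subseteq cE\,\mathbb B$.

Let $P$ be the spectral projection onto the unstable subspace, and let $A_u$ be the restriction of $A$ to that subspace. Iterating
$$PS\subseteq A_u^{-1}PS+rA_u^{-1}PB_w\mathbb B$$
gives $PS\subseteq cr\,\mathbb B$. A covering set has volume at least one, so $1\le c\,r^{n_u}E^{n_s}$.

*Almost every subspace.* For a uniformly random $n_s$-dimensional subspace $L$,
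$$\mathbb P(\|P_Lk\|\le\|k\|^{-\omega})\le c\|k\|^{-(1+\omega)n_s}.$$
This is summable over $k\in\mathbb Z^n\setminus\{0\}$ if $\omega>n_u/n_s$. Almost surely, no $P_Lk$ vanishes. By the Borel–Cantelli lemma, almost every $L$ therefore has every type $\omega>n_u/n_s$. ∎

## G Proof of Propositions 14 and 15

For $A=aI_n$ and $C=I_n$, the definition gives $E_0=\sqrt n/(2(1-a))$.

**Proposition 14.** *Lower bound.* Let $\theta=(1,0)^T$. The variable $g_S(\theta,b)$ is at most $\sigma_S(\theta)$ and is uniform modulo one. Its mean is therefore at most $\sigma_S(\theta)-\frac12$. So $0.9S\subseteq Z(S)$ forces $\sigma_S(\theta)\ge5$.

*The relation.* Take
$$S=\{s\mid\|s\|_\infty\le5,\ \|s\|_1\le5.5\}.$$
It contains $\mathscr Q$, and its vertices have norm $\frac12\sqrt{101}$. Let $z\in0.9S$. By symmetry we may assume $z_1\ge z_2\ge0$, with $z_1\le4.5$ and $z_1+z_2\le4.95$. Put $t=\min(1,2z_2)$ and
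$$T=\{s\mid|s_1|\le\tfrac12,\ |s_2+ts_1|\le\tfrac12\}.$$
This is a symmetric covering set. The vertices of $z+T$ are
$$(z_1+\tfrac12,\ z_2-\tfrac t2\pm\tfrac12),\qquad(z_1-\tfrac12,\ z_2+\tfrac t2\pm\tfrac12).$$
All have maximum norm at most $5$. If $z_2\le\frac12$, their $1$-norms are at most $z_1+1\le5.5$ and $4+1.5$, respectively. If $z_2>\frac12$, they are at most $z_1+z_2+\frac12\le5.45$.

Hence $z+T\subseteq S$, and Lemma 5(c) gives the upper bound on $E_1$. By (7), it remains to show that $d_h(T)\le0.06h^2$.

*The coupling.* With $X=m+w$, set
$$J_1=\Pi_h(X_1),\qquad\Delta=X_1-J_1,\qquad J_2=\Pi_h(X_2+t\Delta).$$
Then $X-J\in hT$, and $J_1$ has the law of the first abstract coordinate. The total variation distance between $J$ and the abstract successor is at most the average distance between $\mathcal N(0,1)$ and the law of $w_2+t\Delta$ given $J_1$. By Taylor's formula, this is at most
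$$\tfrac12\|\varphi'\|_{L^1}\,\mathbb E\big|\mathbb E[\Delta\mid J_1]\big|+\tfrac14\|\varphi''\|_{L^1}\,\mathbb E\Delta^2.\tag{17}$$
Here $\|\varphi'\|_{L^1}=\sqrt{2/\pi}$ and $\|\varphi''\|_{L^1}=4\varphi(1)$. Integration by parts gives
$$\mathbb E\big|\mathbb E[\Delta\mid J_1]\big|=\sum_{j\in h\mathbb Z}\Big|\int_{-h/2}^{h/2}\tfrac12\big(\tfrac{h^2}4-y^2\big)\varphi'(j-m_1+y)\,dy\Big|\le\tfrac{h^2}8\|\varphi'\|_{L^1}.$$
For $h\le1$, the density of $\Delta/h$ is at most $1+2\sum_{k\ge1}e^{-2\pi^2k^2}<1+10^{-8}$. So (17) is at most
$$\Big(\frac1{8\pi}+(1+10^{-8})\frac{\varphi(1)}{12}\Big)h^2<0.06\,h^2.\qquad∎$$

**Proposition 15.** *Lower bound.* Let $S$ be covering with $aS\subseteq Z(S)$, and let $R=\max_{s\in S}\|s\|$. Since $S$ meets $(\frac12,\dots,\frac12)+\mathbb Z^n$, we have $R\ge\sqrt n/2$.

Some rounding law in $S$ has a mean $z$ with $\|z\|=aR$. Each coordinate of $s-z$ is uniform modulo one, so its second moment is at least $1/12$. Hence
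$$R^2\ge\mathbb E\|s\|^2\ge a^2R^2+n/12.$$

*Upper bound.* Let $c$ exceed the claimed limit, and put $E=c\sqrt n$ and $S=E\mathbb B$. Then $\mathscr Q\subseteq S$. Choose $a'\in(a,1)$ with $a'^2c^2+\frac1{12}<c^2$.

For a unit vector $\theta$ and $b$ uniform on $\mathscr Q$, let $s=a'E\theta+b$. The variable $\|s\|^2$ has mean $(a'^2c^2+\frac1{12})n$ and variance $O(n)$. By Chebyshev's inequality, $\mathbb P(s\notin S)=O(1/n)$, uniformly in $\theta$.

On that event, replace $s$ by its residue in $\mathscr Q$, which moves it by $O(\sqrt n)$. The result is a rounding law in $S$. For large $n$ it satisfies
$$\mathbb E\,\theta^Ts\ge a'E-O(n^{-1/2})\ge aE.$$
Thus $\sigma_{Z(S)}\ge\sigma_{aS}$, so $aS\subseteq Z(S)$ and $E_1\le c\sqrt n$. ∎
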